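\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\title[The Capacity of Stationary Markov Markets]{The Capacity of Stationary Markov Markets in the Presence of Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{abstract}
We ask how much an investor with exponential utility can gain from round trips in a stationary Markov market, given only bounds on its volatility and on its rate of time irreversibility. For any convex temporary trading cost and any number of assets, the supremum of the certainty equivalent per unit of time equals the ground state energy of a Schr\"odinger operator plus the irreversibility rate. The upper bound holds at every horizon, even under perfect foresight, and in reversible markets it is independent of the drift. We also treat one asset with linear transient impact and a completely monotone kernel. There we determine the supremum of the long-run rate over reversible markets exactly under perfect foresight, and up to universal constants without it. Without foresight it is finite if and only if the Fourier transform of the kernel decays no faster than $1/\omega$.
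\end{abstract}

\keywords{Exponential Utility Maximization, Price Impact, Mean Reversion, Time Reversal.}

\maketitle

\section{Introduction and the Main Results}\label{sec:1}

Consider a market with zero interest rate and $d$ risky assets. Its state is a stationary, time-homogeneous Markov process $X_t$, $t\geq 0$, on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$, with values in an arbitrary measurable space. The price vector $S_t=s(X_t)\in\R^d$ is a measurable function of the state and has c\`adl\`ag paths. Thus, predictive factors, stochastic volatility and jumps are all allowed.

The question studied here is suggested by Dolinsky \cite{D25}. Without frictions, mean reversion can make the exponential certainty equivalent grow faster than linearly in the horizon \cite{GNR,HR}. For the Ornstein--Uhlenbeck process
\begin{equation}\label{ou}
dS_t=-\kappa S_t\,dt+dW_t
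\end{equation}
it grows like $\kappa^2T^2/4$. Dolinsky solved this model under linear price impact with market depth $\delta$. He found linear growth, at a rate which in calendar time is
\begin{equation}\label{ourate}
\tfrac12\big(\sqrt{\kappa^2+\delta}-\kappa\big).
\end{equation}
An information delay also makes the growth linear \cite{D26}. Notice that no choice of $\kappa$ brings (\ref{ourate}) above $\sqrt\delta/2$. Can a nonlinear drift, a better signal, or even knowledge of the future break this barrier? We show that in a time-reversible market none of them can, and we find exactly how much can be gained from irreversibility.

A \emph{round trip} is a trading rate $\phi\in L^2([0,T];\R^d)$ with $\int_0^T\phi_t\,dt=0$. Given a cost functional $I\geq 0$ with $I(0)=0$, its profit is
\begin{equation*}
V^\phi_T:=-\int_0^T\phi_t\cdot S_t\,dt-I(\phi).
\end{equation*}
Let $\mathcal A_T$ be the set of progressively measurable round trips which satisfy $\E[\exp(\varepsilon\int_0^T|\phi_t|^2dt)]<\infty$ for some $\varepsilon>0$. Let $V_T^*\geq 0$ be the pathwise supremum of $V_T^\phi$ over all round trips. This is the profit under perfect foresight. It is measurable, being a lower semicontinuous function of $S\in L^2$. With unit risk aversion, the two certainty equivalents are
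\begin{equation*}
c(T):=\sup_{\phi\in\mathcal A_T}\Big\{-\log\E\big[e^{-V_T^\phi}\big]\Big\},\qquad
c^*(T):=-\log\E\big[e^{-V^*_T}\big].
\end{equation*}
Clearly $c(T)\leq c^*(T)$.

We constrain only two features of the market. The first is its mean quadratic variation, normalized by
\begin{equation}\label{vol}
\limsup_{h\downarrow0}\frac1h\,\E\big[(x\cdot(S_h-S_0))^2\big]\leq|x|^2,\qquad x\in\R^d.
\end{equation}
For the second, let $\PP_h$ and $\check\PP_h$ be the laws of $(X_t)_{t\in[0,h]}$ and $(X_{h-t})_{t\in[0,h]}$ on the product $\sigma$-algebra. Set $k_h:=(d\check\PP_h/d\PP_h)^{1/2}$, where the density is that of the absolutely continuous part. Then $\E[k_h]$ is the Hellinger affinity of the two laws. For $\theta\in[0,\infty)$, let $\mathcal M_\theta$ be the class of markets which satisfy (\ref{vol}) and whose \emph{irreversibility rate} is at most $\theta$:
\begin{equation}\label{irr}
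\limsup_{h\downarrow0}\frac{1-\E[k_h]}{h}\leq\theta .
\end{equation}

Reversible markets satisfy (\ref{irr}) with $\theta=0$. In particular, $\mathcal M_0$ contains every stationary diffusion on an interval with unit volatility, whatever its drift; here (\ref{vol}) follows from the forward--backward decomposition of \cite{LZ}. In general, the inequality $(\sqrt a-\sqrt b)^2\leq\frac14(a-b)\log(a/b)$ shows that (\ref{irr}) holds with $\theta$ equal to one quarter of the entropy production rate $\limsup_{h\downarrow0}h^{-1}\E[\log(d\PP_h/d\check\PP_h)]$, whenever this rate is finite.

Our first result concerns temporary impact.

\begin{thm}\label{thm1}
Let $I(\phi)=\int_0^TG(\phi_t)dt$, where $G:\R^d\to[0,\infty)$ is convex and $G(0)=0$. Set $H(y):=\sup_x\{x\cdot y-G(x)\}$ and
\begin{equation*}
\mathcal C(G):=\inf\left\{\int_{\R^d}\Big(\frac12|\nabla f|^2+Hf^2\Big)dy:\ f\in W^{1,2}(\R^d),\ \int_{\R^d}f^2dy=1\right\}.
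\end{equation*}
For every market in $\mathcal M_\theta$ and every $T>0$,
\begin{equation}\label{main}
c(T)\leq c^*(T)\leq(\mathcal C(G)+\theta)\,T.
\end{equation}
The constant is optimal for every $G$ and every $\theta$, even without foresight:
\begin{equation}\label{sharp}
\sup_{\mathcal M_\theta}\ \liminf_{T\to\infty}\frac{c(T)}T=\mathcal C(G)+\theta .
\end{equation}
For $\theta=0$ the supremum is approached by the stationary process (\ref{ou}) as $\kappa\downarrow0$.
\end{thm}

Next, let $d=1$ and consider linear transient impact, as in \cite{GSS}:
\begin{equation}\label{trans}
I(\phi)=\frac\eta2\int_0^T\phi_t^2dt+\frac12\int_0^T\!\!\int_0^TK(|t-u|)\phi_t\phi_u\,du\,dt.
\end{equation}
Here $\eta\geq0$, and $K(t)=\int e^{-\rho t}\nu(d\rho)$ for a measure $\nu$ on $(0,\infty)$ with $\int(1+\rho)^{-1}\nu(d\rho)<\infty$. We exclude the case where both $\eta$ and $\nu$ vanish. With $\hat\phi(\omega):=\int e^{-i\omega t}\phi_tdt$ we have
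\[
I(\phi)=\frac1{4\pi}\int_\R\hat K|\hat\phi|^2d\omega,\qquad
\hat K(\omega):=\eta+\int\frac{2\rho}{\rho^2+\omega^2}\,\nu(d\rho).
\]

\begin{thm}\label{thm2}
Let $d=1$, let $I$ be given by (\ref{trans}), and set
\[
\mathcal C^*(K):=\frac1{2\pi}\int_0^\infty\log\Big(1+\frac1{\omega^2\hat K(\omega)}\Big)d\omega\in(0,\infty].
\]
For every market in $\mathcal M_\theta$ and every $T>0$ we have $c^*(T)\leq(\mathcal C^*(K)+\theta)T$. Moreover,
\[
\sup_{\mathcal M_0}\ \liminf_{T\to\infty}\frac{c^*(T)}T=\mathcal C^*(K),
\]
and the supremum is approached by the stationary process (\ref{ou}) as $\kappa\downarrow0$.
\end{thm}

\begin{thm}\label{thm3}
In the setting of Theorem \ref{thm2}, set
\[
\mathcal R(K):=\sup_{r>0}\ \min\Big\{r,\frac1{r\hat K(r)}\Big\}\in(0,\infty].
\]
For every market in $\mathcal M_\theta$ and every horizon $T\geq1/\mathcal R(K)$ we have $c(T)\leq(10\,\mathcal R(K)+\theta)T$. Conversely, the stationary processes (\ref{ou}) satisfy
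\[
\sup_{\kappa>0}\ \liminf_{T\to\infty}\frac{c(T)}T\geq\frac{\mathcal R(K)}{128}.
\]
In particular, for every $\theta$,
\begin{equation}\label{threshold}
\sup_{\mathcal M_\theta}\ \limsup_{T\to\infty}\frac{c(T)}T<\infty
\quad\Longleftrightarrow\quad\liminf_{\omega\to\infty}\omega\hat K(\omega)>0.
\end{equation}
\end{thm}

We turn to the financial content of these results, and refer to the supremum in (\ref{sharp}) as the \emph{capacity}. For the cost $G(x)=x^2/(2\delta)$ of \cite{AC} we have $\mathcal C(G)=\sqrt\delta/2$. With volatility $\sigma$ and risk aversion $\alpha$ (see Remark \ref{rem1}), the capacity is
\begin{equation}\label{linear}
\frac\sigma2\sqrt{\frac\delta\alpha}+\frac\theta\alpha .
\end{equation}
So the barrier in (\ref{ourate}) is common to all reversible markets. The second term does not depend on the trading cost. It gives a converse: a stationary Markov market in which some strategy beats the first term by $x$ per unit of time must produce entropy at rate at least $4\alpha x$.

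For proportional costs $G(x)=\varepsilon|x|$ we get $\mathcal C(G)=\pi^2/(8\varepsilon^2)$. Since (\ref{main}) applies at every risk aversion, it also limits how safe a profit can be, with no reference to preferences.

\begin{cor}\label{cor}
Let $d=1$, let the market belong to $\mathcal M_\theta$, and let $T,v>0$. If $G(x)=x^2/(2\delta)$, then
\[
\PP(V_T^*\leq v)\geq\frac14\exp\Big(-\frac{\delta T^2}{4v}-2\theta T\Big).
\]
If $G(x)=\varepsilon|x|$, then $\PP(V_T^*=0)\geq\exp\big(-\frac{\pi^2T}{8\varepsilon^2}-\theta T\big)$.
\end{cor}

Under transient impact, finiteness is decided by the kernel at short lags. For a power law $K(t)\propto t^{-\beta}$, $0<\beta<1$, normalized by $\hat K(\omega)=|\omega|^{\beta-1}/\delta$,
\[
\mathcal R(K)=\delta^{1/(1+\beta)},\qquad
\mathcal C^*(K)=\frac{\delta^{1/(1+\beta)}}{2\sin(\pi/(1+\beta))}.
\]
If $\eta=0$ and $K$ is bounded, as in \cite{OW}, then $\omega\hat K(\omega)\to0$ and the capacity is infinite. A logarithmic singularity lies on the border. For $\eta=0$ and $\nu(d\rho)=1_{\{\rho>1\}}d\rho/\rho$ we have $\hat K(\omega)=2\arctan(\omega)/\omega$, so the capacity is finite without foresight and infinite with it. In contrast, foresight does not change the capacity under temporary impact.

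The works \cite{D25,D26,GNR,HR} treat specified dynamics. Smerlak \cite{S} obtains a sharp bound over a class of signals for a linear-quadratic criterion. He fixes the variance of the drift, which is unrestricted here. A thermodynamic bound of a different kind, for an informed trader in the Glosten--Milgrom model, is given in \cite{TMZ}. We are not aware of an earlier bound on the certainty equivalent which is uniform over all stationary Markov markets with given volatility and irreversibility.

The proofs borrow several ideas. The pathwise use of the conjugate $H$ is the market bound of Guasoni and R\'asonyi \cite{GR}. Our change of measure is of Donsker--Varadhan type \cite{DV}. It combines averaging over translates of a trial function, as in Lieb \cite{L}, with a geometric mean of forward and backward laws, in the spirit of Kingman \cite{K}. In Theorem \ref{thm2} we represent the kernel by harmonic oscillators as in \cite{CL}, and the resulting estimate is an analogue of the binding inequality of Griesemer, Lieb and Loss \cite{GLL}. The nearly extremal markets use the switching rule of the zig-zag process \cite{BFR}, and the strategy is an inventory feedback rule of the type used by Neely \cite{N}.

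\begin{remark}\label{rem1}
Suppose that the right-hand side of (\ref{vol}) is $x\cdot\Sigma x$ with $\Sigma$ positive definite, and that the risk aversion is $\alpha$. Apply Theorem \ref{thm1} to the price $\Sigma^{-1/2}S$ and the cost $x\mapsto\alpha G(\Sigma^{-1/2}x/\alpha)$, and divide the result by $\alpha$. This gives (\ref{linear}). For (\ref{trans}), the same operation replaces $\hat K$ by $\hat K/(\alpha\sigma^2)$.
\end{remark}

\begin{remark}
Unlike \cite{D25}, we start the market from its invariant law and require liquidation at maturity. A condition such as (\ref{irr}) is necessary: the price $\cos(t+U)$, with a uniform phase $U$, has zero volatility and yields a sure profit of order $T$ under linear impact. The integrability condition in $\mathcal A_T$ is used only for the upper bound in Theorem \ref{thm3}. We do not determine the best constant in that theorem, nor whether the bound of Theorem \ref{thm2} is optimal for $\theta>0$.
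\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec:2}

All three upper bounds rest on one change of measure, which keeps the price near a reference level. In a given market we do not know near which level this can be done cheaply. We therefore distribute the level according to Lebesgue measure, and this removes the dynamics from the entropy estimate.

Fix a market in $\mathcal M_\theta$ with invariant law $\pi_X$, a $q\times d$ matrix $L$, and a nonnegative definite $q\times q$ matrix $D$. Let $B$ be a Brownian motion with covariance $D$ and $B_0=0$. Let $\bar\PP$ be the product of $\PP$, the law of $B$, and Lebesgue measure $dm$ on $\R^q$. Set
\[
M_t:=m+B_t,\qquad Y_t:=M_t-LS_t,\qquad A:=D+LL^\top .
\]
Under the $\sigma$-finite measure $\bar\PP$, the pair $(X,M)$ is a stationary Markov process, and $M$ is reversible. The increments of $Y$ do not depend on $m$, and $\E$ will include the average over $B$.

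Fix $f\in W^{1,2}(\R^q)$ with $f\geq0$ and $\int f^2dy=1$, and define
\begin{gather*}
\mathcal E(f):=\frac12\int\nabla f\cdot A\nabla f\,dy,\qquad
\varrho(x):=\int f(y)f(y+x)dy,\\
d\PP^f:=f(Y_0)f(Y_T)\,d\bar\PP .
\end{gather*}
Since $1-\varrho(x)=\frac12\|f(\cdot+x)-f\|_2^2$,
\begin{equation}\label{rho}
1-\frac12\int(x\cdot\nabla f)^2dy\leq\varrho(x)\leq1.
\end{equation}
In particular, the marginal of $\PP^f$ on $\Omega$ is at most $\PP$.

\begin{lem}\label{lem1}
Let $h:=T/n$ and $z_h:=\E[k_h\varrho(Y_h-Y_0)]$. Then $z_h\to1$ as $n\to\infty$, and for large $n$ there is a probability measure $\QQ_n\ll\PP^f$ with the following properties.
\begin{enumerate}
\item[(i)] For $1\leq j\leq n$, the law of the segment of $(X,M)$ on $[(j-1)h,jh]$ equals the law of the segment on $[0,h]$ under
\[
d\mathbb S_h:=z_h^{-1}k_hf(Y_0)f(Y_h)\,d\bar\PP .
\]
\item[(ii)] The sequence $\xi_j:=(X_{jh},M_{jh})$, $0\leq j\leq n$, is a stationary reversible Markov chain with respect to $\mathcal G_j:=\mathcal F_{jh}\vee\sigma(M_t:t\leq jh)$.
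\item[(iii)] $\displaystyle\limsup_{n\to\infty}\E_{\QQ_n}\Big[\log\frac{d\QQ_n}{d\PP^f}\Big]\leq(\mathcal E(f)+\theta)T$.
\end{enumerate}
\end{lem}

\begin{proof}
The measure $k_h\PP_h$ is the geometric mean of $\PP_h$ and $\check\PP_h$. Hence it is invariant under time reversal, and
\begin{equation}\label{amgm}
k_h\PP_h\leq\tfrac12(\PP_h+\check\PP_h),\qquad\E[k_h^2]\leq1.
\end{equation}
Moreover, almost everywhere for this measure, time reversal maps $k_h$ to $1/k_h$.

The variable $(x\cdot(S_h-S_0))^2$ is invariant under time reversal. So (\ref{rho}) and (\ref{amgm}), followed by (\ref{vol}) and (\ref{irr}), give
\begin{align}\label{zh}
1\geq z_h&\geq\E[k_h]-\frac12\int\E\big[((Y_h-Y_0)\cdot\nabla f(y))^2\big]dy\\
&\geq1-(\mathcal E(f)+\theta)h-o(h).\nonumber
\end{align}
Thus, for large $n$, $\mathbb S_h$ is a probability measure. Under it, the law of the first segment is invariant under time reversal. In particular, $\xi_0$ and $\xi_1$ have the same density $g$ with respect to $\pi_X\otimes dm$.

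Let $k^{(j)}$ be $k_h$ evaluated on the $j$-th segment, and define (with $0/0=0$)
\[
\frac{d\QQ_n}{d\bar\PP}:=g(\xi_0)\prod_{j=1}^n\frac{k^{(j)}f(Y_{(j-1)h})f(Y_{jh})}{z_h\,g(\xi_{j-1})}.
\]
By the Markov property, the $j$-th factor has conditional mean one given $\mathcal G_{j-1}$ on the set $\{g(\xi_{j-1})>0\}$. It gives the $j$-th segment the conditional law which the first segment has under $\mathbb S_h$, given its initial point. By induction, $\QQ_n$ is a probability measure under which every $\xi_j$ has density $g$, and (i) and (ii) hold.

Finally, $\QQ_n$-almost surely,
\[
\log\frac{d\QQ_n}{d\PP^f}=-n\log z_h+\sum_{j=1}^n\log k^{(j)}+\sum_{j=1}^{n-1}\log\frac{f^2(Y_{jh})}{g(\xi_j)}.
\]
Under $\mathbb S_h$ the law of $\log k_h$ is symmetric, and $\E_{\mathbb S_h}[k_h]\leq z_h^{-1}\E[k_h^2]<\infty$. So the terms of the first sum are integrable with mean zero. The terms of the second sum have nonpositive mean by Jensen's inequality, since $\E_{\QQ_n}[f^2(Y_{jh})/g(\xi_j)]\leq\int f^2dy=1$. Now (iii) follows from (\ref{zh}).
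\end{proof}

For every $\QQ_n$-integrable $\Psi$, Jensen's inequality gives
\begin{equation}\label{gibbs}
-\log\int e^{-\Psi}d\PP^f\leq\E_{\QQ_n}[\Psi]+\E_{\QQ_n}\Big[\log\frac{d\QQ_n}{d\PP^f}\Big].
\end{equation}

\begin{lem}\label{lem2}
For every lower semicontinuous $U:\R^q\to[0,\infty]$,
\[
-\log\int\exp\Big(-\int_0^TU(Y_t)dt\Big)d\PP^f\leq\Big(\mathcal E(f)+\int Uf^2dy+\theta\Big)T.
\]
\end{lem}

\begin{proof}
The function $U$ is an increasing limit of bounded nonnegative Lipschitz functions, and $\PP^f$ is finite. So we may assume that $U$ is bounded and Lipschitz. Then $\chi(x,x'):=\int f(y)f(y+x)U(y+x')dy$ is bounded and continuous. For $t=(j-1)h+u$ with $u\in[0,h]$, Lemma \ref{lem1}(i) gives
\[
\E_{\QQ_n}[U(Y_t)]=z_h^{-1}\E\big[k_h\,\chi(Y_h-Y_0,Y_u-Y_0)\big].
\]
We have $\E[(k_h-1)^2]\leq2(1-\E[k_h])\to0$ and $\sup_{u\leq h}\E[|Y_u-Y_0|^2]\to0$. Hence the right-hand side converges to $\chi(0,0)=\int Uf^2dy$, uniformly in $t$. It remains to apply (\ref{gibbs}) and Lemma \ref{lem1}(iii).
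\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{thm1}}]
\emph{Step 1: the upper bound.} Take $q=d$, $D=0$, and let $L$ be the identity. For every round trip $\phi$ and every $m$,
\[
V_T^\phi=\int_0^T\big(\phi_t\cdot(m-S_t)-G(\phi_t)\big)dt\leq\int_0^TH(Y_t)dt.
\]
Therefore
\[
\E[e^{-V_T^*}]\geq\int e^{-V_T^*}d\PP^f\geq\int\exp\Big(-\int_0^TH(Y_t)dt\Big)d\PP^f.
\]
Apply Lemma \ref{lem2} and minimize over $f$. The restriction $f\geq0$ is harmless, since $f$ can be replaced by $|f|$. This proves (\ref{main}).

\emph{Step 2: a family of markets.} Take $v=0$ if $\theta=0$, and otherwise any $v\geq0$ with $v^2/2<\theta$. For $\kappa\in(0,1]$ let $X=(S,\zeta)$, where $\zeta_t\in\{-1,1\}$ changes sign at rate $2v\kappa(\zeta_tS^1_t)^+$ and
\[
dS_t=(v\zeta_te_1-\kappa S_t)dt+dW_t.
\]
Here $e_1$ is the first unit vector. The process does not explode, and its generator is
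\[
\mathcal LF=\tfrac12\Delta F+(v\zeta e_1-\kappa x)\cdot\nabla F+2v\kappa(\zeta x_1)^+\big(F(x,-\zeta)-F(x,\zeta)\big).
\]
Integration by parts gives $\sum_\zeta\int\mathcal LF\,e^{-\kappa|x|^2}dx=0$ for smooth compactly supported $F$. The martingale problem is well posed, so by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK} the law with density proportional to $e^{-\kappa|x|^2}$ is invariant. We start $X$ from this law. Condition (\ref{vol}) is clear.

To check (\ref{irr}), let $\mathbb O_h$ be the law on $[0,h]$ of the stationary process (\ref{ou}) together with an independent, constant, uniform sign $\zeta$. By Girsanov's theorem, the part of $\PP_h$ which comes from paths with no sign change has $\mathbb O_h$-density
\[
\exp\Big(v\zeta(S_h^1-S_0^1)-\frac{v^2h}2-v\kappa\int_0^h|S^1_t|dt\Big).
\]
Here we used $\zeta x_1-2(\zeta x_1)^+=-|x_1|$. Time reversal preserves $\mathbb O_h$ and changes only the sign of the first term in the exponent. Hence
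\[
\E[k_h]\geq\E_{\mathbb O_h}\Big[\exp\Big(-\frac{v^2h}2-v\kappa\int_0^h|S_t^1|dt\Big)\Big]\geq1-\Big(\frac{v^2}2+v\sqrt\kappa\Big)h.
\]
So the market belongs to $\mathcal M_\theta$ for all small $\kappa$.

\emph{Step 3: a Lyapunov function.} Fix $\varepsilon>0$ and a large $N$. Let $H_N$, $U_N$, $E_N$ and $\psi_{\pm1}$ be as in Lemma \ref{lem3} below, and set $E:=E_N+v^2/2$. None of these depends on $\kappa$. Define
\[
F(x,\zeta,m):=\exp\Big(\frac\kappa2|x|^2+\sqrt\kappa\,\zeta x_1\Big)\psi_\zeta(m-x).
\]
With $\psi_{\pm\zeta}$ and their derivatives evaluated at $m-x$, differentiation gives
\begin{align*}
\frac{\mathcal LF}F={}&\frac{(\frac12\Delta-v\zeta\partial_1)\psi_\zeta}{\psi_\zeta}-\frac{\kappa^2|x|^2}2-v\kappa|x_1|+\frac{(d+1)\kappa}2+v\sqrt\kappa\\
&-\sqrt\kappa\,\zeta\,\frac{\partial_1\psi_\zeta}{\psi_\zeta}+2v\kappa(\zeta x_1)^+e^{-2\sqrt\kappa\,\zeta x_1}\frac{\psi_{-\zeta}}{\psi_\zeta}.
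\end{align*}
The last four terms are $O(\sqrt\kappa)$, uniformly in $(x,\zeta,m)$. Take any $\kappa$ so small that their sum is at most $\varepsilon$ and the market belongs to $\mathcal M_\theta$. Choose $R$ with $\kappa^2R^2/2\geq N$. From $U_N\leq N$ and (\ref{super}),
\begin{equation}\label{lyap}
\frac{\mathcal LF}F\leq1_{\{|x|\leq R\}}U_N(m-x)-E+2\varepsilon.
\end{equation}

\emph{Step 4: the strategy.} For $\gamma>0$ and $t\leq T-1$, use the feedback rule
\[
\phi_t=1_{\{|S_t|\leq R\}}\nabla H_N(m_t-S_t),\qquad m_t:=-\gamma\Phi_t,\qquad\Phi_t:=\int_0^t\phi_udu.
\]
It is well defined because $\nabla H_N$ is Lipschitz. On $(T-1,T]$ put $\phi_t=-\Phi_{T-1}$.

By convexity, $m\cdot\nabla H_N(m-x)\geq H_N(m-x)-H_N(-x)$. There is an $R'$ such that this is positive whenever $|x|\leq R$ and $|m|\geq R'$. Consequently $|m_t|\leq R'$, and $\phi$ is bounded on $[0,T-1]$ by a constant independent of $\gamma$ and $T$. In particular, $\phi\in\mathcal A_T$. Fix $\gamma$ so small that $|\dot m_t|\sup|\nabla\log\psi_{\pm1}|\leq\varepsilon$, and set
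\[
J_t:=\int_0^t1_{\{|S_u|\leq R\}}U_N(m_u-S_u)du.
\]
By (\ref{lyap}) and It\^o's formula, $e^{(E-3\varepsilon)t-J_t}F(S_t,\zeta_t,m_t)$ is a positive local supermartingale on $[0,T-1]$. Its initial value is integrable, so it is a supermartingale.

The function $H_N$ is the conjugate of a cost which is at least $G$. The equality case of Fenchel's inequality therefore gives, for $t\leq T-1$,
\[
-\phi_t\cdot S_t-G(\phi_t)\geq1_{\{|S_t|\leq R\}}H_N(m_t-S_t)+\gamma\,\Phi_t\cdot\phi_t.
\]
The last term integrates to $\gamma|\Phi_{T-1}|^2/2\geq0$. Since $|\Phi_{T-1}|\leq R'/\gamma$,
\[
V_T^\phi\geq J_{T-1}-C_1\Big(1+\int_{T-1}^T|S_t|dt\Big).
\]
Here and below the constants $C_i$ do not depend on $T$. On $[T-1,T]$, $|S_t|$ is bounded by $|S_{T-1}|+v$ plus the norm of a Gaussian process independent of $\mathcal F_{T-1}$. Hence
\[
\E\big[e^{-V_T^\phi}\,\big|\,\mathcal F_{T-1}\big]\leq C_2e^{-J_{T-1}+C_1|S_{T-1}|}\leq C_3e^{-J_{T-1}}F(S_{T-1},\zeta_{T-1},m_{T-1}),
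\]
and so $\E[e^{-V_T^\phi}]\leq C_4e^{-(E-3\varepsilon)T}$. Thus, for all small $\kappa$,
\[
\liminf_{T\to\infty}\frac{c(T)}T\geq E_N+\frac{v^2}2-3\varepsilon.
\]
Letting $\varepsilon\downarrow0$, $N\to\infty$ and $v^2/2\to\theta$, we obtain (\ref{sharp}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Consider the quadratic cost. For every $\alpha>0$, Theorem \ref{thm1} and Remark \ref{rem1} give
\[
\PP(V_T^*\leq v)+e^{-\alpha v}\geq\E[e^{-\alpha V_T^*}]\geq\exp\big(-\tfrac12\sqrt{\alpha\delta}\,T-\theta T\big).
\]
Put $a:=\delta T^2/(4v)$ and $b:=\theta T+\log2$, and choose $\alpha:=(a+2b)/v$. Then $\frac12\sqrt{\alpha\delta}\,T=\sqrt{a(a+2b)}\leq a+b$. So the right-hand side is at least $2e^{-a-2b}$, and $\PP(V_T^*\leq v)\geq e^{-a-2b}$, as claimed. A proportional cost is unchanged by the scaling in $\alpha$, so the second claim follows by letting $\alpha\to\infty$.
\end{proof}

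\section{Proof of Theorem \ref{thm2}}\label{sec:3}

\emph{Step 1: reduction to finitely many exponentials.} For the upper bound we may assume that $\eta>0$. Indeed, adding $\varepsilon$ to $\eta$ decreases $\mathcal C^*(K)$, and the corresponding profits increase to $V_T^*$ as $\varepsilon\downarrow0$.

We may also assume that $\nu$ has finite support. To see this, restrict the measure $2\rho\,\nu(d\rho)$ to $(0,n]$ and round $\rho$ up to a multiple of $1/n$. This yields functions $\eta\leq\hat K_n\leq\hat K$ which converge to $\hat K$ for $\omega\neq0$. The profit under $K_n$ is at least that under $K$. Also $\mathcal C^*(K_n)\to\mathcal C^*(K)$, since the integrands are dominated by $\log(1+1/(\eta\omega^2))$.

\emph{Step 2: the upper bound.} We use the notation of Lemma \ref{lem4}. Apply the construction of Section \ref{sec:2} with $q=p+1$, $L=\mathbf 1$ and the matrix $D$ of that lemma. Let $U(y):=\frac12y\cdot Cy$, and let $f$ be the normalized positive multiple of $\exp(-\frac12y\cdot\Lambda y)$. The density $f^2$ has covariance $\frac12\Lambda^{-1}$, and $\Lambda A\Lambda=C$. Therefore
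\begin{equation}\label{energy}
\mathcal E(f)+\int Uf^2dy=\frac12\operatorname{tr}(A\Lambda).
\end{equation}
For a fixed price path define
\[
\mathcal Z(S):=\int_{\R^q}\E^B\Big[f(Y_0)f(Y_T)\exp\Big(-\int_0^TU(Y_t)dt\Big)\Big]dm,
\]
where $\E^B$ averages over $B$ only.

The quadratic functional $\mathcal J_S$ of Lemma \ref{lem4} is continuous, convex and coercive, so it has a minimizer $\bar M$. In the integral defining $\mathcal Z(S)$, shift $M$ by $\bar M$, using the Cameron--Martin theorem and the translation invariance of $dm$. The exponent becomes the sum of the constant $-\mathcal J_S(\bar M)$, the exponent for $S=0$, and a term which is linear in $(m,B)$. The linear term consists of a linear function of $m$ and a Wiener integral. By the first-order condition for $\bar M$, it vanishes for all $m$ and all Cameron--Martin paths, and hence almost everywhere. Together with Lemma \ref{lem4}(ii), this gives
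\[
\mathcal Z(S)=\mathcal Z(0)e^{-\mathcal J_S(\bar M)}\leq\mathcal Z(0)e^{-V_T^*}.
\]
By the Feynman--Kac formula, $\mathcal Z(0)=\langle f,e^{-T\mathcal H}f\rangle$, where
\[
\mathcal H=\sum_{i=0}^p\Big(-\frac{\rho_i^2}{2c_i}\partial_i^2+\frac{c_i}2y_i^2\Big)\geq\frac12\sum_{i=0}^p\rho_i .
\]
So $\mathcal Z(0)\leq\exp(-\frac T2\sum_i\rho_i)$. Lemma \ref{lem2} bounds $\E[\mathcal Z(S)]$ from below. With (\ref{energy}) and Lemma \ref{lem4}(i) we obtain
\begin{align*}
c^*(T)&\leq-\log\E[\mathcal Z(S)]+\log\mathcal Z(0)\\
&\leq\Big(\frac12\operatorname{tr}(A\Lambda)-\frac12\sum_{i=0}^p\rho_i+\theta\Big)T=(\mathcal C^*(K)+\theta)T.
\end{align*}

\emph{Step 3: optimality.} Let $K$ be general again, and let $S$ be the stationary process (\ref{ou}). Its spectral density is $w_\kappa(\omega)=(\omega^2+\kappa^2)^{-1}$. Fix $\tau>0$ and a nonzero $g\in C_c^\infty(\R)$ with $\int g\,dt=0$. Consider the round trips spanned by those translates $g(\cdot-j\tau)$, $j\in\mathbb Z$, which are supported in $[0,T]$. Their number is $n=T/\tau+O(1)$.

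On this space, let $\mathbf K_n$ be the matrix of the form $2I$. Let $\mathbf W_n$ be the covariance matrix of the Gaussian vector $x_j=\int g(t-j\tau)S_tdt$. The best profit in this space is $\frac12x\cdot\mathbf K_n^{-1}x$, so
\[
c^*(T)\geq\tfrac12\log\det(\mathbf K_n+\mathbf W_n)-\tfrac12\log\det\mathbf K_n.
\]
Write $[w]_\tau(\omega):=\sum_{l\in\mathbb Z}(w|\hat g|^2)(\omega+2\pi l/\tau)$. The matrices $\mathbf K_n$ and $\mathbf W_n$ are Toeplitz, with symbols $[\hat K]_\tau/\tau$ and $[w_\kappa]_\tau/\tau$ on $[-\pi/\tau,\pi/\tau]$.

Szeg\H o's theorem \cite{GS} states that, for a nonnegative integrable symbol with integrable logarithm, $n^{-1}\log\det$ converges to the mean of that logarithm. It applies to both determinants, since $\hat g$ is a nonzero entire function and $\hat K$ is bounded away from zero on bounded sets. Hence
\[
\liminf_{T\to\infty}\frac{c^*(T)}T\geq\frac1{4\pi}\int_{-\pi/\tau}^{\pi/\tau}\log\Big(1+\frac{[w_\kappa]_\tau}{[\hat K]_\tau}\Big)d\omega.
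\]
As $\tau\downarrow0$, the ratio tends to $w_\kappa/\hat K$ almost everywhere, because $\hat g$ decays rapidly. By Fatou's lemma, the left-hand side is at least $\frac1{2\pi}\int_0^\infty\log(1+w_\kappa/\hat K)d\omega$. This increases to $\mathcal C^*(K)$ as $\kappa\downarrow0$. \qed

\section{Proof of Theorem \ref{thm3}}\label{sec:4}

Since $\mathcal C^*(K)$ can be infinite when $\mathcal R(K)$ is finite, adaptedness must now be used. As in \cite{D25}, we separate the contributions of the individual shocks. Under $\QQ_n$, reversibility makes the response to each shock a mixture of geometric sequences. We will use the following consequence of the formula for $\hat K$:
\begin{equation}\label{mono}
\hat K(\omega)\ \text{is nonincreasing and}\ \omega^2\hat K(\omega)\ \text{is nondecreasing on}\ (0,\infty).
\end{equation}

\emph{Step 1: the spectral measure.} Assume that $a:=\mathcal R(K)<\infty$ and $T\geq1/a$. By the definition of $\mathcal R(K)$ and continuity,
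\begin{equation}\label{ka}
1/\hat K(\rho)\leq a\rho,\qquad\rho\geq a.
\end{equation}
Apply Lemma \ref{lem1} with $q=L=1$, $D=0$ and $f(y)=(a/\pi)^{1/4}e^{-ay^2/2}$. Then $\mathcal E(f)=a/4$. Write $\bar t:=h\lceil t/h\rceil$. Lemma \ref{lem1}(i), (\ref{rho}), (\ref{amgm}) and (\ref{vol}) give
\begin{equation}\label{incr}
\E_{\QQ_n}[(Y_h-Y_0)^2]\leq h+o(h),\qquad\sup_{t\leq T}\E_{\QQ_n}[(Y_{\bar t}-Y_t)^2]=O(h).
\end{equation}
Under $\mathbb S_h$, given the segment of $X$, the variable $(Y_0+Y_h)/2$ is centered Gaussian with variance $1/(2a)$. Therefore $\E_{\QQ_n}[Y_0^2]=1/(2a)+O(h)$.

Let $\Pi$ be the transition operator of the chain $\xi_j$. It is a self-adjoint contraction on $L^2$ of the stationary law. Write $Y_{jh}=y(\xi_j)$, and let $\mu$ be the spectral measure of $y$ on $[-1,1]$. With $r(\lambda):=(1-\lambda)/h$, the preceding estimates read
\begin{equation}\label{spec}
\int d\mu=\frac1{2a}+o(1),\qquad\int r\,d\mu\leq\frac12+o(1).
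\end{equation}

\emph{Step 2: a smoother process with the same conditional means.} For $0\leq j\leq n$ set
\[
Z_{jh}:=\Pi^jy(\xi_0)+\sum_{i=1}^n\Big(\Pi^{|j-i|}y(\xi_i)-\Pi^{|j-i|+1}y(\xi_{i-1})\Big),
\]
and interpolate linearly. The first term and the terms with $i\leq j$ telescope to $Y_{jh}$. All terms of the sum are martingale differences, so
\begin{equation}\label{proj}
\E_{\QQ_n}[Z_{jh}\,|\,\mathcal G_j]=Y_{jh}.
\end{equation}
Let $e^i_\lambda$ be the piecewise linear function on $[0,T]$ with $e^i_\lambda(jh)=\lambda^{|j-i|}$. For a quadratic form $F$ on functions which are linear between grid points, put
\[
F[\lambda]:=F(e^0_\lambda)+(1-\lambda^2)\sum_{i=1}^nF(e^i_\lambda).
\]
The martingale differences $u(\xi_i)-\Pi u(\xi_{i-1})$ and $u'(\xi_i)-\Pi u'(\xi_{i-1})$ have covariance $\langle u,(1-\Pi^2)u'\rangle$. Orthogonality and the spectral theorem therefore give
\begin{equation}\label{qf}
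\E_{\QQ_n}[F(Z)]=\int F[\lambda]\,\mu(d\lambda).
\end{equation}
Let $F_0(u):=\int_0^Tu^2dt$ and $F_1(u):=\int_0^T\dot u^2dt$. Then $F_0(e^0_\lambda)\leq T$ and $F_1(e^0_\lambda)\leq r^2T$. Summing geometric series gives $(1-\lambda^2)F_0(e^i_\lambda)\leq2h$ and $(1-\lambda^2)F_1(e^i_\lambda)\leq2hr^2$. Hence
\begin{equation}\label{f01}
F_0[\lambda]\leq3T,\qquad F_1[\lambda]\leq3r^2T.
\end{equation}
Since $r\leq2/h$, it follows from (\ref{spec}) that
\begin{equation}\label{zerr}
\E_{\QQ_n}\Big[\int_0^T(Z_{\bar t}-Z_t)^2dt\Big]\leq h^2\,\E_{\QQ_n}[F_1(Z)]\leq6Th\int r\,d\mu\to0.
\end{equation}

\emph{Step 3: the upper bound.} Let $F_K$ be the quadratic form of Lemma \ref{lem5}. Apply that lemma with $\rho=r\vee a$. By (\ref{f01}) and (\ref{ka}),
\[
F_K[\lambda]\leq\frac{9T}{\hat K(r\vee a)}\leq9aT(r+a).
\]
So (\ref{qf}) and (\ref{spec}) yield $\E_{\QQ_n}[F_K(Z)]\leq9aT+o(1)$.

Fix $\phi\in\mathcal A_T$. Applying (\ref{gibbs}) to truncations of $-\varepsilon\int_0^T\phi_t^2dt$, we see that $\E_{\QQ_n}[\int_0^T\phi_t^2dt]$ is bounded in $n$. In particular, $V_T^\phi=\int_0^T\phi_tY_tdt-I(\phi)$ is $\QQ_n$-integrable. The variable $\int_{(j-1)h}^{jh}\phi_tdt$ is $\mathcal G_j$-measurable. Using (\ref{incr}), (\ref{proj}) and (\ref{zerr}) in turn, we may thus replace $Y_t$ by $Y_{\bar t}$, then by $Z_{\bar t}$, and then by $Z_t$:
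\[
\E_{\QQ_n}[V_T^\phi]=\E_{\QQ_n}\Big[\int_0^T\phi_tZ_tdt-I(\phi)\Big]+o(1)\leq\E_{\QQ_n}[F_K(Z)]+o(1).
\]
By (\ref{gibbs}) and Lemma \ref{lem1}(iii),
\[
-\log\E[e^{-V_T^\phi}]\leq-\log\int e^{-V_T^\phi}d\PP^f\leq\Big(9a+\frac a4+\theta\Big)T\leq(10a+\theta)T.
\]

\emph{Step 4: the lower bound.} Let $S$ be the stationary process (\ref{ou}). Set
\[
\ell:=1/\kappa,\qquad\varepsilon:=\tfrac1{16}\min\{\kappa^2,1/\hat K(\kappa)\},\qquad u_t:=S_t1_{[0,T-\ell]}(t).
\]
The strategy $\phi_t:=-\varepsilon(u_t-u_{t-\ell})$ undoes each trade after time $\ell$ and belongs to $\mathcal A_T$. We have $|1-e^{-i\omega\ell}|^2\leq\min\{4,\omega^2/\kappa^2\}$, so (\ref{mono}) gives $I(\phi)\leq2\varepsilon^2\hat K(\kappa)\int u^2dt\leq\frac\varepsilon8\int u^2dt$. Thus
\[
V_T^\phi\geq\Xi:=\varepsilon\int_0^{T-\ell}\Big(\frac78S_t^2-S_tS_{t+\ell}\Big)dt.
\]
As a quadratic form in $S\in L^2[0,T]$, $\Xi$ has norm at most $2\varepsilon$. The covariance operator of $S$ has norm at most $\kappa^{-2}$ and squared Hilbert--Schmidt norm at most $T/(4\kappa^3)$. Hence $\Xi=\sum_ib_i\chi_i^2$ with independent standard normal $\chi_i$, where
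\begin{gather*}
|b_i|\leq\frac18,\qquad\sum_ib_i^2\leq\frac{\varepsilon^2T}{\kappa^3}\leq\frac{\varepsilon T}{16\kappa},\\
\sum_ib_i=\frac{\varepsilon(T-\ell)}{2\kappa}\Big(\frac78-\frac1e\Big)\geq\frac{\varepsilon(T-\ell)}{4\kappa}.
\end{gather*}
Therefore $c(T)\geq\frac12\sum_i\log(1+2b_i)\geq\sum_i(b_i-2b_i^2)$, and
\[
\liminf_{T\to\infty}\frac{c(T)}T\geq\frac\varepsilon{8\kappa}=\frac1{128}\min\Big\{\kappa,\frac1{\kappa\hat K(\kappa)}\Big\}.
\]
Finally, $\mathcal R(K)$ is finite exactly when $1/(r\hat K(r))$ stays bounded as $r\to\infty$. This gives (\ref{threshold}). \qed

\section{Auxiliary Results}\label{sec:5}

This section contains the three deterministic lemmas used above. The first supplies the test functions for Theorem \ref{thm1}.

\begin{lem}\label{lem3}
For $N\in\mathbb N$ let $H_N$ be the convex conjugate of $G(x)+|x|^2/(2N)$. Set $U_N:=H_N\wedge N$, and let $E_N$ be the bottom of the spectrum of $-\frac12\Delta+U_N$ on $L^2(\R^d)$. Then $\nabla H_N$ is Lipschitz, $H_N(y)\to\infty$ as $|y|\to\infty$, and $E_N\uparrow\mathcal C(G)$.

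Moreover, let $v\geq0$. For all large $N$ and all $\varepsilon>0$ there are functions $\psi_{\pm1}\in C^2(\R^d)$, bounded above and away from zero and with bounded gradients, such that
\begin{equation}\label{super}
\Big(\frac12\Delta-v\zeta\partial_1\Big)\psi_\zeta\leq\Big(U_N-E_N-\frac{v^2}2+\varepsilon\Big)\psi_\zeta,\qquad\zeta=\pm1.
\end{equation}
\end{lem}

\begin{proof}
The first two claims hold because $H_N$ is the conjugate of a finite, strongly convex function. Also $0\leq H_N\uparrow H$ and $H_N(y)\leq N|y|^2/2$. Comparison with the harmonic oscillator gives $E_N\leq d\sqrt N/2$. Take $N$ so large that $E:=E_N+v^2/2<N$.

The potential $U_N$ is Lipschitz and equals $N$ outside a compact set. Hence $E_N$ is an eigenvalue, with a positive normalized eigenfunction $f_N\in C^2$. In the identity
\[
f_N=\big(-\tfrac12\Delta+N-E_N\big)^{-1}\big[(N-U_N)f_N\big]
\]
the function in square brackets is bounded with compact support. The decay of the resolvent kernel then gives $f_N+|\nabla f_N|=O(e^{-b|y|})$ with $b=\sqrt{2(N-E_N)}>v$.

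For $\varepsilon'>0$ put $\psi_\zeta(y):=e^{v\zeta y_1}f_N(y)+\varepsilon'$. These functions have the required bounds, and
\[
\big(\tfrac12\Delta-v\zeta\partial_1\big)\psi_\zeta=(U_N-E)(\psi_\zeta-\varepsilon').
\]
So (\ref{super}) is equivalent to $(E-U_N)\varepsilon'\leq\varepsilon\psi_\zeta$. This is automatic where $U_N\geq E$. On the bounded set $\{U_N<E\}$ it holds for small $\varepsilon'$.

The sequence $E_N$ is nondecreasing and at most $\mathcal C(G)$. Suppose that its limit $E_\infty$ is finite. Then $f_N$ is bounded in $W^{1,2}$. Since $\int(H_1\wedge N)f_N^2dy\leq E_\infty$, the densities $f_N^2$ are tight. By Rellich's theorem, a subsequence converges to some $f$ in $L^2$ and weakly in $W^{1,2}$. For each $j$ we get $\int(\frac12|\nabla f|^2+U_jf^2)dy\leq E_\infty$. Letting $j\to\infty$ gives $\mathcal C(G)\leq E_\infty$.
\end{proof}

The next lemma represents a sum of exponential kernels by oscillators.

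\begin{lem}\label{lem4}
Assume that $\eta>0$ and that $\nu$ consists of $p\geq0$ atoms. There are $c_0,\dots,c_p>0$ and $0=\rho_0<\rho_1<\dots<\rho_p$ such that
\begin{equation}\label{pf}
\frac1{\omega^2\hat K(\omega)}=\sum_{i=0}^p\frac{c_i}{\omega^2+\rho_i^2}.
\end{equation}
Set $C:=\operatorname{diag}(c_i)$, $D:=\operatorname{diag}(\rho_i^2/c_i)$, $\mathbf 1:=(1,\dots,1)^\top$ and $A:=D+\mathbf 1\mathbf 1^\top$. Let $\Lambda$ be the positive definite solution of $\Lambda A\Lambda=C$. Then the following hold.
\begin{enumerate}
\item[(i)] $\frac12\operatorname{tr}(A\Lambda)-\frac12\sum_{i=0}^p\rho_i=\mathcal C^*(K)$.
\item[(ii)] Let $S$ be a c\`adl\`ag path, let $M^0$ be constant, and let $M^1,\dots,M^p\in W^{1,2}[0,T]$. With $Y:=M-S\mathbf 1$ we have $V_T^*\leq\mathcal J_S(M)$, where
\[
\mathcal J_S(M):=\frac12\int_0^T\Big(Y_t\cdot CY_t+\sum_{i=1}^p\frac{c_i}{\rho_i^2}(\dot M^i_t)^2\Big)dt+\frac{Y_0\cdot\Lambda Y_0+Y_T\cdot\Lambda Y_T}2.
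\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $\hat K(\omega)=k(\omega^2)$. The rational function $k$ has $p$ negative poles, decreases between them, and tends to $\eta>0$ at $\pm\infty$. So it has $p$ simple negative zeros $-\rho_i^2$. The residues of $1/(xk(x))$ are $c_0=1/k(0)>0$ and $c_i=-1/(\rho_i^2k'(-\rho_i^2))>0$. This proves (\ref{pf}). The matrix $A$ is positive definite, and $\Lambda=A^{-1/2}(A^{1/2}CA^{1/2})^{1/2}A^{-1/2}$.

(i) Let $\omega_0,\dots,\omega_p>0$ be the eigenvalues of $A\Lambda$. We have $(A\Lambda)^2=AC=DC+\mathbf 1\mathbf 1^\top C$. The determinant formula for a rank one perturbation gives
\[
\prod_{i=0}^p\frac{\omega^2+\omega_i^2}{\omega^2+\rho_i^2}=1+\sum_{i=0}^p\frac{c_i}{\omega^2+\rho_i^2}=1+\frac1{\omega^2\hat K(\omega)}.
\]
Take logarithms and use $\int_0^\infty\log\frac{\omega^2+a^2}{\omega^2+b^2}d\omega=\pi(a-b)$ for $a,b\geq0$.

(ii) Extend $(S,M)$ to $t>T$ by $\dot M=-D\Lambda Y$ and $\dot S=\mathbf 1\cdot\Lambda Y$. Then $M^0$ stays constant and $\dot Y=-A\Lambda Y$, so $Y$ decays exponentially. For $t>T$,
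\[
Y\cdot CY+\sum_{i=1}^p\frac{c_i}{\rho_i^2}(\dot M^i)^2=Y\cdot CY+\Lambda Y\cdot D\Lambda Y\leq2\,Y\cdot CY=-\frac d{dt}(Y\cdot\Lambda Y).
\]
Extend to $t<0$ in the same way, with time reversed. It follows that
\[
\mathcal J_S(M)\geq\frac12\int_\R\Big(Y\cdot CY+\sum_{i=1}^p\frac{c_i}{\rho_i^2}(\dot M^i)^2\Big)dt.
\]
Here $u:=S-M^0\in L^2(\R)$ and $M^i-M^0\in W^{1,2}(\R)$. For $i\geq1$,
\[
\min_{z\in\mathbb C}\Big\{|z-\hat u|^2+\frac{\omega^2}{\rho_i^2}|z|^2\Big\}=\frac{\omega^2}{\omega^2+\rho_i^2}|\hat u|^2.
\]
Plancherel's identity and (\ref{pf}) now give, for every round trip $\phi$,
\[
\mathcal J_S(M)\geq\frac1{4\pi}\int_\R\frac{|\hat u|^2}{\hat K}d\omega\geq-\int_0^T\phi_tu_tdt-I(\phi)=V_T^\phi.\qedhere
\]
\end{proof}

Finally, we bound the profit which can be made from a smooth path.

\begin{lem}\label{lem5}
Let $I$ be given by (\ref{trans}). For $u\in W^{1,2}[0,T]$ set
\[
F_K(u):=\sup_{\phi\in L^2[0,T]}\Big\{\int_0^T\phi_tu_tdt-I(\phi)\Big\}.
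\]
Then $F_K$ is a quadratic form, and for every $\rho\geq1/T$,
\[
F_K(u)\leq\frac1{\hat K(\rho)}\int_0^T\Big(2u_t^2+\frac{\dot u_t^2}{\rho^2}\Big)dt.
\]
\end{lem}

\begin{proof}
The functional $2F_K$ is the square of the norm dual to the inner product norm $\sqrt{2I}$, so it is a quadratic form wherever it is finite. Extend $u$ by $u_0e^{\rho t}$ for $t<0$ and by $u_Te^{-\rho(t-T)}$ for $t>T$. By (\ref{mono}) we have $1/\hat K(\omega)\leq(1+\omega^2/\rho^2)/\hat K(\rho)$. Thus
\[
F_K(u)\leq\frac1{4\pi}\int_\R\frac{|\hat u|^2}{\hat K}d\omega\leq\frac1{2\hat K(\rho)}\left(\int_0^T\Big(u_t^2+\frac{\dot u_t^2}{\rho^2}\Big)dt+\frac{u_0^2+u_T^2}\rho\right).
\]
Integrating the derivative of $(2t/T-1)u_t^2$ and using $\rho T\geq1$, we get
\[
\frac{u_0^2+u_T^2}\rho\leq\int_0^T\Big(\frac{2u_t^2}{\rho T}+\frac{2|u_t\dot u_t|}\rho\Big)dt\leq\int_0^T\Big(3u_t^2+\frac{\dot u_t^2}{\rho^2}\Big)dt.
\]
The two estimates together give the claim.
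\end{proof}

\end{document}
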